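# Sharp Stationarity Rates for the Entropic Proximal Method in Smooth Quasiconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papa Quiroz, Mallma Ramirez and Oliveira proved that an interior proximal method converges to a stationary point of a locally Lipschitz quasiconvex function. We study how far this result can be made quantitative, measuring stationarity by the gap $\max_w\langle\nabla f(x),x-w\rangle$. Consider quasiconvex objectives on the simplex with $n\ge 8$ vertices whose gradient is $\nu$-Hölder with constant $L$. For the entropic method with a constant parameter $\lambda\ge L$, started at a specified point near the barycenter, the worst-case number of iterations needed to reach a small gap $\varepsilon$ has exact order $(\lambda/L)(L/\varepsilon)^{1+1/\nu}\log n$, with constants depending only on $\nu$. The lower bound is attained by convex functions. The upper bound extends to inexact steps and to general proximal distances on compact convex sets, provided that the induced distance is finite up to the boundary. It rests on a quantitative form of a theorem of Arrow and Enthoven. Neither hypothesis on the objective can be dropped. For a Lipschitz convex function the gap can stay above a positive constant at every iterate, and for a general function with Lipschitz gradient it can decay only logarithmically.

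**Keywords:** Quasiconvex minimization, proximal distances, entropy, iteration complexity, lower bounds, gap function.

## 1 Introduction

Interior proximal methods replace the squared norm of the classical proximal algorithm by a distance that keeps the iterates inside the feasible set, see Chen and Teboulle (1993) and Auslender and Teboulle (2006). For convex objectives their efficiency is measured in function values. For quasiconvex objectives the values need not approach the optimal one, and only stationarity can be expected.

We consider the problem
$$\min\{f(x):x\in\bar C\},\tag{1.1}$$
where $C$ is a bounded open convex set, and sequences in $C$ that satisfy
$$e^k=g^k+\lambda_k\nabla_1d(x^k,x^{k-1}),\qquad g^k\in\partial^\circ f(x^k).\tag{1.2}$$
Here $d$ is a proximal distance, $\partial^\circ$ is the Clarke subdifferential and $e^k$ is an error. We write $\sigma_N=\sum_{k=1}^N1/\lambda_k$.

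Papa Quiroz et al. (2015), extending Langenberg and Tichatschke (2012), studied (1.2) for locally Lipschitz quasiconvex $f$. Under conditions on the distance, the errors and the parameters, their Theorem 4.3 gives a limit $\bar x$ and a vector $\bar g\in\partial^\circ f(\bar x)$ with $\langle\bar g,w-\bar x\rangle\ge0$ for all $w\in\bar C$. At a point of differentiability, the defect in this inequality is the gap function of Hearn (1982),
$$G(x)=\max_{w\in\bar C}\langle\nabla f(x),x-w\rangle .\tag{1.3}$$
The natural stopping test is therefore $G(x^k)\le\varepsilon$. The theorem does not say when, or whether, this test is passed. The closest results that we know are the following.

Chen and Teboulle (1993) proved $f(x^N)-\min f=O(1/\sigma_N)$ for convex $f$ and Bregman distances. If the gradient is $\nu$-Hölder, this yields $G(x^N)=O(\sigma_N^{-\nu/(1+\nu)})$. For the Euclidean proximal method, the estimates of Güler (1991) give the better rate $O(1/\sigma_N)$. Both arguments use convexity.

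Bolte et al. (2018) bounded the Bregman distance between consecutive iterates for nonconvex objectives. Chen, Li and So (2024) showed that such quantities do not control stationarity near the boundary, and that Bregman methods can stall for arbitrarily long when they start there. Ding and Toh (2026) constructed smooth nonconvex objectives for which entropic mirror descent has nonstationary cluster points. Chen and So (2026) and Chen, Fan and So (2026) studied convergence of the iterates through properties of Kurdyka–Łojasiewicz type.

Dragomir et al. (2022) and Aguirre and Ostrovskii (2026) obtained lower bounds for relatively smooth convex minimization. Those bounds concern function values.

These works leave three questions.

- Does quasiconvexity give a rate for (1.3), and how does that rate depend on the dimension?
- For the entropy and a well centered starting point, can the exponent $\nu/(1+\nu)$ be improved, at least for convex functions?
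- Is there any rate in the locally Lipschitz class of Papa Quiroz et al. (2015)?

We answer all three. Consider the exact entropic method on the simplex with $n\ge8$ vertices and parameters $\lambda_k\ge L$. Start it at the point specified in Subsection 4.3, which is the barycenter when $n$ is a power of $8$. If $L\sigma_N\ge\log n$, then
$$\sup_f\ \min_{1\le k\le N}G(x^k)\ \asymp\ L\left(\frac{\log n}{L\sigma_N}\right)^{\nu/(1+\nu)}.\tag{1.4}$$
The supremum is over quasiconvex functions whose gradient is $\nu$-Hölder with constant $L$, and the implied constants depend only on $\nu\in(0,1]$.

The lower bound holds for convex functions. The same construction gives a Lipschitz convex function for which $G(x^k)$ is bounded away from zero. It also shows that, without quasiconvexity, a Lipschitz gradient gives no polynomial rate.

The upper bound follows from the inequality
$$\langle\nabla f(x),x-z\rangle\ \ge\ c_\nu\,G(x)\min\{1,(G(x)/L)^{1/\nu}\},\tag{1.5}$$
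where $z$ is a solution of (1.1). We prove it for functions that are quasiconvex, with Hölder gradient, on $\bar C$ alone. This matters in economics, where utility functions are usually quasiconcave only on the orthant. The qualitative ancestor of (1.5) is Theorem 1 of Arrow and Enthoven (1961). They used second derivatives to show that, even on the boundary, a nonzero gradient cannot be orthogonal to the direction of a strictly better point.

Section 2 collects the notation and two interpolation lemmas. Section 3 proves (1.5), Section 4 contains the upper and lower bounds, and Section 5 discusses their scope.

## 2 Basic Results

### 2.1 Quasiconvex Functions with Hölder Gradient

The set $C$ is a nonempty bounded open convex subset of a Euclidean space with norm $|\cdot|$. The simplex $\Delta_n=\{x\in\mathbb R^n_+:\sum_ix_i=1\}$ is regarded as a subset of its affine hull.

We denote by $\|\cdot\|$ the norm whose unit ball is $\bar C-\bar C$, and by $\|\cdot\|_*$ its dual. Thus $\|x-y\|\le1$ for $x,y\in\bar C$. For the unit cube this is the maximum norm, and for the simplex it is half the $\ell_1$ norm. For $\nu\in(0,1]$ we put
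$$\theta=\frac{\nu}{1+\nu},\qquad q=\frac1\theta=1+\frac1\nu .$$
The logistic function $S(t)=1/(1+e^{-t})$ satisfies $|S''|\le S'\le S$ and $S'(t)\le e^{-|t|}$.

**Definition 2.1** *The class $\mathcal Q_\nu(L)$ consists of the continuously differentiable quasiconvex functions $f:\bar C\to\mathbb R$ such that $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|^\nu$ for all $x,y\in\bar C$.*

For $f\in\mathcal Q_\nu(L)$ and $x,y\in\bar C$, restriction to the segment $[x,y]$ gives
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac{L}{1+\nu}\|y-x\|^{1+\nu},\tag{2.6}$$
$$\langle\nabla f(x),y-x\rangle>0\ \Longrightarrow\ f(y)>f(x).\tag{2.7}$$

### 2.2 Proximal Distances

From the definition of the class $\mathcal F(\bar C)$ of Auslender and Teboulle (2006) we need only one property: there is a function $H:\bar C\times C\to[0,\infty)$ such that
$$\langle z-x,\nabla_1d(x,y)\rangle\le H(z,y)-H(z,x),\qquad z\in\bar C,\quad x,y\in C.\tag{2.8}$$
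Our lower bounds concern the entropic distances on $\Delta_n$ and on $[0,1]^3$, which are respectively
$$d(x,y)=\sum_{i=1}^nx_i\log\frac{x_i}{y_i},\qquad d(x,y)=\sum_{i=1}^3\Big(x_i\log\frac{x_i}{y_i}+(1-x_i)\log\frac{1-x_i}{1-y_i}\Big).$$
Both satisfy (2.8) with $H=d$ and belong to the class $\mathcal F_+(\bar C)$ used by Papa Quiroz et al. (2015). In both cases $d(\cdot,y)$ is $4$-strongly convex with respect to $\|\cdot\|$.

### 2.3 Interpolation

Let $(\xi^k,\Phi_k,p^k)\in\mathbb R^3\times\mathbb R\times\mathbb R^3$, $k\ge0$, be given points, values and slopes. Put
$$\ell_k(x)=\Phi_k+\langle p^k,x-\xi^k\rangle,\qquad B_{jk}=\Phi_j-\ell_k(\xi^j).$$
The next lemma is a special case of the extension theorem of Azagra et al. (2018). We include their argument for completeness.

**Lemma 2.1** *Let $\nu\in(0,1]$ and $M\ge1$. Suppose that $B_{jk}\ge0$ and $|p^j-p^k|\le MB_{jk}^\theta$ for all $j,k$. Then there is a differentiable convex $\Phi:\mathbb R^3\to\mathbb R$ with $\nabla\Phi(\xi^k)=p^k$ for all $k$ and $|\nabla\Phi(x)-\nabla\Phi(x')|\le8M^2|x-x'|^\nu$.*

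**Proof.** Let $U_j=\ell_j+M^2|\cdot-\xi^j|^{1+\nu}$. With $\rho=|x-\xi^j|$, Young's inequality gives
$$U_j(x)-\ell_k(x)\ge B_{jk}-M\rho B_{jk}^\theta+M^2\rho^{1+\nu}\ge0.$$
Let $\Phi(x)$ be the infimum of $\sum_i\alpha_iU_{j_i}(y_i)$ over all finite convex combinations $x=\sum_i\alpha_iy_i$ and all indices $j_i$. Then $\Phi$ is convex and $\ell_k\le\Phi\le U_k$, so $\nabla\Phi(\xi^k)=p^k$.

Each $U_j$ satisfies $U_j(x+y)+U_j(x-y)-2U_j(x)\le2M^2|y|^{1+\nu}$. Translating all the $y_i$ by $\pm y$ shows that $\Phi$ does too. By convexity, $\Phi$ is differentiable and
$$0\le\Phi(x+y)-\Phi(x)-\langle\nabla\Phi(x),y\rangle\le2M^2|y|^{1+\nu}.$$
For $|y|=|x-x'|$, bound $\Phi(x'+y)$ from below by expanding at $x'$ and from above by expanding at $x$. This gives $\langle\nabla\Phi(x')-\nabla\Phi(x),y\rangle\le8M^2|y|^{1+\nu}$. ∎

**Lemma 2.2** *Suppose that $|p^j-p^k|\le M|\xi^j-\xi^k|$ and $|B_{jk}|\le M|\xi^j-\xi^k|^2$ for all $j,k$. Then there is $\Phi:\mathbb R^3\to\mathbb R$ with $\nabla\Phi(\xi^k)=p^k$ whose gradient is Lipschitz with constant at most an absolute multiple of $M$.*

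**Proof.** This is the $C^{1,1}$ extension theorem of Whitney (1934) and Glaeser (1958). ∎

## 3 A Quantitative Arrow–Enthoven Inequality

Let $f\in\mathcal Q_\nu(1)$, let $z$ solve (1.1), let $x\in\bar C$, and let $w$ attain the maximum in (1.3). We work in the triangle with vertices $x,z,w$. For $s\in[0,1]$ put $x_s=x+s(z-x)$ and
$$F(s)=f(x_s),\qquad\varphi(s)=-F'(s)=\langle\nabla f(x_s),x-z\rangle,\qquad a(s)=\langle\nabla f(x_s),x-w\rangle.$$
The functions $\varphi$ and $a$ are $\nu$-Hölder with constant $1$. By (2.7), continuity and the optimality of $z$,
$$\varphi\ge0,\qquad a(0)=G(x),\qquad a(1)\le\varphi(1).\tag{3.9}$$

**Lemma 3.1** *Let $0\le r<s\le1$.*

a. *If $\varphi(s)<a(s)$ and $y=(s-r)\varphi(s)/a(s)$, then*
$$F(r)-F(s)\ge a(r)y-\frac{y^{1+\nu}}{1+\nu}.$$

b. *If $a(s)\ge0$ and $0\le y\le s-r$, then*
$$F(r)-F(s)\ge(a(r)-a(s))y-\frac{2y^{1+\nu}}{1+\nu}.$$

**Proof.** For $0\le y\le s-r$, the point $u(y)=x_r+y(w-x)=(1-r-y)x+rz+yw$ is feasible. By (2.6),
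$$f(u(y))\le F(r)-a(r)y+\frac{y^{1+\nu}}{1+\nu}.\tag{3.10}$$

**a.** If $y=0$, the claim follows from $\varphi\ge0$. Otherwise, for $0\le y'<y$ we have
$$\langle\nabla f(x_s),u(y')-x_s\rangle=(s-r)\varphi(s)-y'a(s)>0.$$
Hence $f(u(y'))>F(s)$ by (2.7). Let $y'\uparrow y$ and use (3.10).

**b.** Put $\beta=(1-s)/(1-r)\in[0,1)$. Then $\beta u(y)+(1-\beta)z=x_s+\beta y(w-x)$. Since $f(z)\le f(u(y))$, quasiconvexity and (2.6) give
$$f(u(y))\ge f(x_s+\beta y(w-x))\ge F(s)-a(s)y-\frac{y^{1+\nu}}{1+\nu}.$$
Combine this with (3.10). ∎

The idea of the next proof is that, while $\varphi$ is small, it can grow only about as fast as $a^2$, and $a$ cannot decrease much. If $\varphi(0)$ were too small, $\varphi$ could never catch up with $a$, contrary to (3.9).

**Theorem 3.1** *For each $\nu\in(0,1]$ there is $c_\nu\in(0,1]$, depending only on $\nu$, such that (1.5) holds for every $f\in\mathcal Q_\nu(L)$, every solution $z$ of (1.1) and every $x\in\bar C$. One can take $c_1=1/6$.*

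**Proof.** Dividing $f$ by $L$, we assume $L=1$. We may also assume $a_0:=a(0)>0$. We must show that $\varphi(0)\ge c_\nu\min\{a_0,a_0^q\}$.

**The case $\nu=1$.** We prove that $\varphi(0)\ge a_0^2/(a_0+5)$. Suppose not. Then $\varphi(0)<a_0$, and by (3.9) there is a first point $s^*\in(0,1]$ at which $\varphi=a$. On $[0,s^*)$ we have $a>\varphi\ge0$, so $\psi=\varphi/a^2$ is locally Lipschitz there.

Let $s\in(0,s^*)$ be a point at which $a$ and $\varphi$ are differentiable. Expanding Lemma 3.1a with $r=s-h$ gives
$$\varphi h-\tfrac12\varphi'h^2\ge\varphi h-a'\frac{\varphi}{a}h^2-\frac{\varphi^2}{2a^2}h^2+o(h^2).$$
Thus $\varphi'\le2a'\varphi/a+\varphi^2/a^2$, that is, $\psi'\le\psi^2$ almost everywhere. Comparison with the solution of the corresponding equation yields
$$\psi\le\bar\psi:=\frac{\psi(0)}{1-\psi(0)}<\frac1{a_0+4}\quad\text{on }[0,s^*).$$
At $s^*$ we obtain $a=\varphi\le\bar\psi a^2$. Since $0\le a(s^*)\le a_0+1$, this forces $a(s^*)=0$.

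Let $\alpha=a(r)>0$ be the maximum of $a$ on $[0,s^*]$. As $a$ is $1$-Lipschitz, $\alpha\le s^*-r$. Lemma 3.1b with $y=\alpha/2$ gives
$$\frac{\alpha^2}4\le F(r)-F(s^*)=\int_r^{s^*}\varphi\le\bar\psi\alpha^2<\frac{\alpha^2}4,$$
a contradiction.

**The case $\nu<1$.** If $a_0\ge3$, then $\varphi(0)\ge\varphi(1)-1\ge a(1)-1\ge a_0-2\ge a_0/3$. So assume $a_0<3$, which implies $a\le4$ on $[0,1]$. Since $q>2$, we can fix $\kappa>0$ such that
$$1+e^{4\kappa}<q,\qquad e^{q\kappa}<2.$$
We shall prove the following claim for a sufficiently small $\chi=\chi(\nu)>0$.

*Claim. If $\alpha:=a(r_0)>0$ and $\varphi(r_0)\le\chi\alpha^q$, then there is $r_1\in(r_0,1)$ with $a(r_1)=e^\kappa\alpha$ and $\varphi(r_1)\le\chi a(r_1)^q$.*

If $\varphi(0)\le\chi a_0^q$, iterating the claim makes $a$ unbounded. The theorem therefore follows with $c_\nu=\min\{1/3,\chi\}$.

*Step 1: a stopping interval.* Put $\eta(h)=16(\chi h)^{1/q}$, and take $\chi<4^{-q}$ so small that $\eta(1)<\kappa$. Let $I=[r_0,r_1]\subset[0,1]$ be the largest interval starting at $r_0$ on which
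$$e^{-\kappa}\alpha\le a\le e^\kappa\alpha,\qquad\varphi\le2\chi\alpha^q.\tag{3.11}$$
On $I$ we have $a\ge\alpha/2$ and $\varphi/a\le4\chi\alpha^{1/\nu}<1$. By (3.9), $1\notin I$. Hence $r_0<r_1<1$, and one of the inequalities (3.11) is an equality at $r_1$.

*Step 2: two-point estimates.* Let $r<s$ lie in $I$, and put $h=s-r$ and $y=(\chi\alpha^qh)^{1/(1+\nu)}$. If $y\le h$, then Lemma 3.1b and $F(r)-F(s)\le2y^{1+\nu}$ give $a(r)-a(s)\le4y^\nu$. If $y>h$, the same bound follows from the Hölder continuity of $a$. Since $y^\nu=\alpha(\chi h)^{1/q}$, we get
$$a(s)\ge a(r)-4\alpha(\chi h)^{1/q}\ge a(r)\big(1-\tfrac12\eta(h)\big)\ge a(r)e^{-\eta(h)}.$$
Also $(h\varphi(s)/a(s))^\nu\le4\alpha(\chi h)^{1/q}$, so Lemma 3.1a gives
$$\bar\varphi(r,s):=\frac{F(r)-F(s)}{s-r}\ge\frac{\varphi(s)}{a(s)}\,a(r)e^{-\eta(h)}.$$
With $\Lambda(r,s)=\log(a(s)/a(r))+\eta(s-r)$, these estimates and (3.11) yield
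$$0\le\Lambda(r,s)\le3\kappa,\qquad\varphi(s)\le e^{\Lambda(r,s)}\bar\varphi(r,s).\tag{3.12}$$
Consequently
$$\partial_s\bar\varphi(r,s)=\frac{\varphi(s)-\bar\varphi(r,s)}{s-r}\le e^{3\kappa}\frac{\Lambda(r,s)}{s-r}\,\bar\varphi(r,s).$$
The coefficient is integrable at $s=r$, and $\bar\varphi(r,s)\to\varphi(r)$ as $s\downarrow r$. Gronwall's inequality and (3.12) give
$$\varphi(s)\le\varphi(r)\exp\Big(\Lambda(r,s)+e^{3\kappa}\int_r^s\frac{\Lambda(r,u)}{u-r}\,du\Big).\tag{3.13}$$

*Step 3: averaging over partitions of $I$.* Let $\rho(t)=r_0+(r_1-r_0)S(t)$ for $t\in\mathbb R$. For $0<v\le\kappa$, the bounds on $S'$ and $S''$ imply
$$e^{-\kappa}v\,\rho'(t+v)\le\rho(t+v)-\rho(t)\le2ve^{-|t|}.\tag{3.14}$$
Write $\tilde\Lambda(t,v)=\Lambda(\rho(t),\rho(t+v))\ge0$. The substitution $u=\rho(t+v)$ in (3.13) gives
$$\varphi(\rho(t+\kappa))\le e^{E(t)}\varphi(\rho(t)),\qquad E(t):=\tilde\Lambda(t,\kappa)+e^{4\kappa}\int_0^\kappa\tilde\Lambda(t,v)\frac{dv}v.\tag{3.15}$$
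When $\tilde\Lambda$ is integrated in $t$, its logarithmic part telescopes to $v\log(a(r_1)/\alpha)\le\kappa v$. Using (3.14) for the other part, we find
$$\int_{\mathbb R}\tilde\Lambda(t,v)\,dt\le\kappa v+64q(\chi v)^{1/q}.$$
By Tonelli's theorem,
$$\frac1\kappa\int_0^\kappa\sum_{j\in\mathbb Z}E(t+j\kappa)\,dt\le(1+e^{4\kappa})\kappa+\frac{64q(1+qe^{4\kappa})(\chi\kappa)^{1/q}}{\kappa}.$$
We take $\chi$ so small that the right side is at most $q\kappa$. Then $\sum_jE(t+j\kappa)\le q\kappa$ for some $t$. Chaining (3.15) along $t+\kappa\mathbb Z$ and using the continuity of $\varphi$, we obtain
$$\varphi(r_1)\le e^{q\kappa}\varphi(r_0)\le\chi(e^\kappa\alpha)^q<2\chi\alpha^q.$$
By Step 2, $a(r_1)\ge e^{-\eta(1)}\alpha>e^{-\kappa}\alpha$. So the inequality of (3.11) that is active at $r_1$ must be $a(r_1)=e^\kappa\alpha$. This proves the claim. ∎

**Remark 3.1** *If $f$ is quasiconvex with Hölder gradient on the whole space, there is a short proof, in the spirit of the level set arguments of Kiwiel (2001). For $r=\min\{1,(G(x)/2L)^{1/\nu}\}$, two applications of (2.6) give $f(z+r(z-w))\le f(x)$. Then (2.7) gives $\langle\nabla f(x),x-z\rangle\ge rG(x)/(1+r)$. The point $z+r(z-w)$ may be infeasible, so this argument is not available under Definition 2.1.*

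For a differentiable convex function, $G(x)>0$ always implies $\langle\nabla f(x),x-z\rangle>0$. For a quasiconvex function, even this qualitative statement needs more than a continuous gradient.

**Example 3.1** Let $\bar C$ be the triangle with vertices $x=(0,0)$, $z=(2e^{-2},0)$ and $w=(0,e^{-2}/2)$. Put $f(0)=0$. For $u\ne0$ put $f(u)=-t$, where $t\in(0,e^{-2}]$ is the unique solution of
$$\frac{u_1}{t\ell}+\frac{u_2}{t}=1,\qquad\ell=\log(1/t).$$
The sublevel sets are cut out by half-planes, so $f$ is quasiconvex, and $z$ is its only minimizer. Implicit differentiation gives
$$\nabla f(u)=-\frac{(1/\ell,\,1)}{1-u_1/(t\ell^2)},\qquad0\le\frac{u_1}{t\ell^2}\le\frac1\ell.$$
Thus $f$ is continuously differentiable, with $\nabla f(x)=(0,-1)$. We have $G(x)>0$ but $\langle\nabla f(x),x-z\rangle=0$.

## 4 Rates for the Interior Proximal Method

### 4.1 The Upper Bound

**Assumption A.** $f\in\mathcal Q_\nu(L)$ for some $\nu\in(0,1]$ and $L>0$.

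**Assumption B.** The pair $(d,H)$ satisfies (2.8).

**Theorem 4.1** *Under Assumptions A and B, let $\{x^k\}\subset C$ satisfy (1.2) with arbitrary $\lambda_k>0$. Let $z$ solve (1.1), and put $R_N=H(z,x^0)+\sum_{k=1}^N\|e^k\|_*/\lambda_k$. Then*
$$\sum_{k=1}^N\frac1{\lambda_k}\min\Big\{\frac{G(x^k)}L,\Big(\frac{G(x^k)}L\Big)^q\Big\}\le\frac{R_N}{c_\nu L}.\tag{4.16}$$
*In particular, $\min_{1\le k\le N}G(x^k)\le L\max\{\rho,\rho^\theta\}$, where $\rho=R_N/(c_\nu L\sigma_N)$.*

**Proof.** From (1.2), (2.8) and $\|x^k-z\|\le1$,
$$\frac1{\lambda_k}\langle\nabla f(x^k),x^k-z\rangle\le H(z,x^{k-1})-H(z,x^k)+\frac{\|e^k\|_*}{\lambda_k}.$$
Apply Theorem 3.1 to the left side and sum over $k$. ∎

**Remark 4.1** *If $\{\lambda_k\}$ is bounded and $\sum_k\|e^k\|_*/\lambda_k<\infty$, then (4.16) gives $\sum_kG(x^k)^q<\infty$, so every cluster point is stationary. This uses neither the error criterion (1.3) of Papa Quiroz et al. (2015) nor their boundary conditions (Ivi)–(Iviii) on $H$.*

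### 4.2 A Slow Trajectory in the Cube

We prescribe the iterates and the gradients first and interpolate the objective afterwards, a strategy used for other counterexamples by Bolte and Pauwels (2022).

The first coordinate will decrease slowly and act as a clock. The other two will be driven exponentially close to zero. At every late iteration at least one of their partial derivatives will be negative, which keeps the gap large. Each of these derivatives is positive on average, so neither coordinate ever recovers.

We write $X\lesssim Y$ when $X$ is at most an absolute constant times $Y$. Fix steps $\gamma_k\in(0,1]$, and let $t_0=1$ and $t_k=t_{k-1}+\gamma_k$.

**Definition 4.1** *A pair $(b,A)$ of locally Lipschitz functions from $[1,\infty)$ to $(0,1]$ is admissible if $b(1)=A(1)=1$ and*
$$|tb'(t)|\le\tfrac14b(t),\qquad0\le-tA'(t)\le\tfrac34A(t)\quad\text{a.e.},\qquad\int_1^\infty\frac{b(t)}t\,dt\le12.$$

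Given such a pair, put $v(t)=b(t)/t$. Then
$$\tfrac34v\le-tv'\le\tfrac54v,\qquad t^{-5/4}\le v(t)\le t^{-3/4}\le A(t),\qquad\int_1^tA\le4tA(t).\tag{4.17}$$
The last inequality holds because $A(u)\le A(t)(t/u)^{3/4}$ for $u\le t$.

Let $K=2^{11}$. Let $\Omega$ be the continuous $6$-periodic function that equals $K$ on $[0,1]$, equals $-1$ on $[2,5]$, and is affine on $[1,2]$ and on $[5,6]$. Let $T_0=2^{6J}$, where the integer $J\ge2$ will be fixed in Lemma 4.2. Define the continuous functions
$$\omega_2(t)=\begin{cases}K,&t\le T_0,\\ \Omega(\log_2t),&t\ge T_0,\end{cases}\qquad\omega_3(t)=\begin{cases}K,&t\le8T_0,\\ \Omega(3+\log_2t),&t\ge8T_0.\end{cases}$$
They take values in $[-1,K]$, and $\min\{\omega_2(t),\omega_3(t)\}=-1$ for all $t\ge8T_0$. Each equals $K$ on at least one of any six consecutive intervals $[2^j,2^{j+1}]$, $j\ge0$.

The slopes and the points are
$$p(t)=\big(v(t),A(t)\omega_2(t),A(t)\omega_3(t)\big),\qquad p^k=p(t_k),\qquad\xi_i^k=S\Big(-\sum_{l=1}^k\gamma_lp_i^l\Big).\tag{4.18}$$
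We write $\delta^l=\xi^{l-1}-\xi^l$. With constants independent of $J$,
$$|p(t)|\lesssim A(t),\qquad|p'(t)|\lesssim A(t)/t.\tag{4.19}$$

**Lemma 4.1** *With constants independent of $J$, the following hold.*

a. *$\xi_1^k\ge S(-12)$ for all $k$, and $\delta_1^l\gtrsim\gamma_lv(t)$ for $t\in[t_{l-1},t_l]$.*

b. *If $t_k\ge2^8$, then $\xi_i^k\le\exp(-t_k^{1/4})$ for $i=2,3$.*

**Proof.** **a.** As $v$ decreases, $\sum_l\gamma_lv(t_l)\le\int_1^\infty v\le12$. Hence $\xi_1^k\ge S(-12)$ and $\delta_1^l\ge S'(-12)\gamma_lv(t_l)$. Finally $t_l\le2t$, so $v(t_l)\ge2^{-5/4}v(t)$.

**b.** There is an interval $[R,2R]\subset[1,t_k]$ with $R\ge2^{-7}t_k\ge2$ on which $\omega_i=K$. The steps $\gamma_l$ with $t_l\in(R,2R]$ add up to at least $R-1\ge2^{-8}t_k$. Since $A$ is nonincreasing and $\omega_i\ge-1$,
$$\sum_{l\le k}\gamma_lp_i^l\ge2^{-8}Kt_kA(t_k)-\int_1^{t_k}A\ge4t_kA(t_k)\ge t_k^{1/4}.$$
Now use $S(-u)\le e^{-u}$. ∎

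The next lemma shows that the clock outweighs the oscillation of the other two slopes. This is what makes convex interpolation possible.

**Lemma 4.2** *The integer $J$ can be fixed as an absolute constant so that, for all $l\ge1$, $t\in[t_{l-1},t_l]$ and $u\ge1$,*
$$\operatorname{sgn}(t-u)\,\langle p(u)-p(t),\delta^l\rangle\ge\tfrac12|v(u)-v(t)|\,\delta_1^l,\qquad|\delta^l|\lesssim\delta_1^l.\tag{4.20}$$

**Proof.** The first coordinate contributes exactly $|v(u)-v(t)|\delta_1^l$ to the left side of the first inequality. Let $i\in\{2,3\}$.

Suppose that $t_l\le T_0$. Then $\delta_i^l>0$ and $p_i(t)=KA(t)$. For $u<t$ we have $p_i(u)=KA(u)\ge p_i(t)$, and for $u>t$ we have $p_i(u)\le KA(u)\le p_i(t)$. So coordinate $i$ contributes a nonnegative amount. Moreover $\delta_i^l\le K\gamma_l\lesssim T_0^{5/4}\delta_1^l$.

Suppose that $t_l>T_0$. From $S'\le S$, Lemma 4.1 and (4.17),
$$|\delta_i^l|\le K\gamma_le^{-(t_l-1)^{1/4}}\lesssim t_l^{5/4}e^{-(t_l-1)^{1/4}}\delta_1^l.$$
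We also have
$$|p_i(u)-p_i(t)|\lesssim t^{5/4}|v(u)-v(t)|.$$
For $u\le2t$ this holds because $|p_i'|\lesssim t^{5/4}|v'|$ on $[1,2t]$, by (4.17) and (4.19). For $u>2t$ it holds because $|p_i|\le K$ and $v(t)-v(u)\ge(1-2^{-3/4})t^{-5/4}$.

In this second case, the contribution of coordinate $i$ is therefore at most a constant times
$$t_l^{5/2}e^{-(t_l-1)^{1/4}}\,|v(u)-v(t)|\,\delta_1^l$$
in absolute value, and the constant does not depend on $J$. A sufficiently large absolute $J$ gives both parts of (4.20). ∎

We now choose the function values:
$$\Phi_0=0,\qquad\Phi_{l-1}-\Phi_l=\frac1{\gamma_l}\int_{t_{l-1}}^{t_l}\langle p(t),\delta^l\rangle\,dt.$$

**Proposition 4.1** *For $j\ne k$ let $r=\min\{t_j,t_k\}$, $s=\max\{t_j,t_k\}$ and $\mu=\min\{1,(s-r)/r\}$. Then:*

a. *$|p^j-p^k|\lesssim\mu A(r)$ and $|\xi^j-\xi^k|\gtrsim\mu b(r)$.*

b. *$\mu^2b(r)^2/r\ \lesssim\ B_{jk}\ \lesssim\ \mu A(r)|\xi^j-\xi^k|$.*

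c. *$\max_{w\in[0,1]^3}\langle p^k,\xi^k-w\rangle\gtrsim A(t_k)$ for every $k\ge0$.*

**Proof.** The sums below run over $\min\{j,k\}<l\le\max\{j,k\}$.

**a.** By (4.19), the oscillation of $p$ on $[r,s]$ is $\lesssim\mu A(r)$. By Lemma 4.1a,
$$|\xi^j-\xi^k|\ge\sum_l\delta_1^l\gtrsim\int_r^sv\gtrsim\mu rv(r)=\mu b(r).$$

**b.** The definition of the values gives
$$B_{jk}=\sum_l\frac1{\gamma_l}\int_{t_{l-1}}^{t_l}\operatorname{sgn}(t-t_k)\,\langle p(t_k)-p(t),\delta^l\rangle\,dt.$$
The upper bound follows from the oscillation estimate in **a** and from $\sum_l|\delta^l|\lesssim\sum_l\delta_1^l\le|\xi^j-\xi^k|$. For the lower bound, (4.20) and Lemma 4.1a give
$$B_{jk}\gtrsim\int_r^s|v(t)-v(t_k)|\,v(t)\,dt.$$
On $[r,2r]$ we have $v\gtrsim v(r)$ and $-v'\gtrsim v(r)/r$. So on the middle third of $[r,r+\mu r]$ the integrand is $\gtrsim\mu v(r)^2$, whether $t_k=r$ or $t_k=s$. Hence $B_{jk}\gtrsim\mu^2rv(r)^2=\mu^2b(r)^2/r$.

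**c.** The maximum is a sum of three nonnegative terms, one for each coordinate. If $t_k\le8T_0$, the first term is $v(t_k)\xi_1^k\gtrsim1\ge A(t_k)$. Otherwise $p_i^k=-A(t_k)$ for some $i\in\{2,3\}$, and the corresponding term is $A(t_k)(1-\xi_i^k)\ge A(t_k)/2$. ∎

### 4.3 The Lower Bounds

**Assumption C.** The steps are exact ($e^k=0$), the parameters form a prescribed sequence with $\lambda_k\ge L$, the distance is entropic, and one of the following holds.

- $\bar C=[0,1]^3$ and $x^0$ is its center. We put $m=1$.
- $\bar C=\Delta_n$ with $n\ge8$. We put $m=\lfloor\log_8n\rfloor$ and fix a map $\pi$ from $\{1,\dots,n\}$ onto the $8^m$ binary $3\times m$ matrices, with fibers whose sizes differ by at most one. The point $x^0$ gives each fiber the mass $8^{-m}$, spread evenly over the fiber.

On the simplex we have $1/(2n)\le x_i^0\le2/n$ and $m\le\log n\le5m$. The point $x^0$ is the barycenter whenever $8^m$ divides $n$. In both cases $H(z,x^0)\le5m$ for all $z\in\bar C$. We put
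$$\tau_k=L\sigma_k/m.$$
Exact steps satisfy all the error conditions of Papa Quiroz et al. (2015).

**Lemma 4.3** *Under Assumption C, let $M\ge1$ and take $\gamma_k=L/(Mm\lambda_k)$ in (4.18). Let $\Phi:\mathbb R^3\to\mathbb R$ be continuously differentiable near each $\xi^k$, with $\nabla\Phi(\xi^k)=p^k$. There is a linear map $\Pi$ with $\Pi(\bar C)=[0,1]^3$ such that, for $f=(L/M)\,\Phi\circ\Pi$, the iteration (1.2) has a solution $\{x^k\}$ starting at $x^0$ with $\Pi x^k=\xi^k$. For this solution,*
$$G(x^k)\gtrsim(L/M)A(t_k),\qquad k\ge0.$$

**Proof.** For the cube, take the identity map. Since $\nabla_1d(x,y)$ has components $S^{-1}(x_i)-S^{-1}(y_i)$, formula (4.18) is exactly (1.2).

For the simplex we pass to product measures. Let $P_i\in[0,1]^3$ be the average of the columns of $\pi(i)$, and put $\Pi x=\sum_ix_iP_i$. Every vertex of the cube is some $P_i$, so $\Pi(\Delta_n)=[0,1]^3$. Define
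$$x_i^k=8^mx_i^0\prod_{h=1}^3\prod_{j=1}^m(\xi_h^k)^{\pi(i)_{hj}}(1-\xi_h^k)^{1-\pi(i)_{hj}}.$$
This is a positive probability vector, and it equals the given $x^0$ when $k=0$. Under it, the entries of $\pi(i)$ are independent bits, and those in row $h$ have mean $\xi_h^k$. Hence $\Pi x^k=\xi^k$. Up to a term independent of $i$,
$$\log x_i^k-\log x_i^{k-1}=-m\gamma_k\langle P_i,p^k\rangle=-\frac1{\lambda_k}\frac{\partial f}{\partial x_i}(x^k).$$
This is (1.2) in the affine hull of $\Delta_n$.

In both cases $\Pi$ maps $\bar C$ onto the cube, so $G(x^k)=(L/M)\max_{w\in[0,1]^3}\langle p^k,\xi^k-w\rangle$. Apply Proposition 4.1c. ∎

**Theorem 4.2** *There is an absolute constant $c>0$ such that the following hold under Assumption C. In each case (1.2) determines the iterates uniquely.*

a. *For every $\nu\in(0,1]$ and $N\ge1$ there is a convex $f\in\mathcal Q_\nu(L)$ with*
$$G(x^k)\ge cL(1+\tau_N)^{-\theta},\qquad0\le k\le N.$$

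b. *For every $\nu\in(0,1]$ there is a single convex $f\in\mathcal Q_\nu(L)$ with*
$$G(x^k)\ge cL\big[(1+\tau_k)\log^3(3+\tau_k)\big]^{-\theta},\qquad k\ge0.$$

c. *There is a convex $L$-Lipschitz function $f$, affine near each iterate, with*
$$G(x^k)\ge cL,\qquad k\ge0.$$

d. *There is a function $f$ with $L$-Lipschitz gradient, not required to be quasiconvex, with*
$$G(x^k)\ge cL\log^{-3/2}(3+\tau_k),\qquad k\ge0.$$

**Proof.** In each case we choose an admissible pair and interpolate the data by a function $\Phi$. The relevant Hölder or Lipschitz constant of $\Phi$, measured in the norm of the cube, will be at most an absolute constant $M\ge1$. This bound does not depend on the steps, so we may take the steps of Lemma 4.3 with this $M$. Then $t_k\le1+\tau_k$.

The map $\Pi$ sends $\bar C-\bar C$ onto $[-1,1]^3$. Hence the corresponding constant of $f=(L/M)\Phi\circ\Pi$ is at most $L$. The function $f+\lambda_kd(\cdot,x^{k-1})$ is strictly convex in all four cases, in case **d** because $\lambda_k\ge L$. So the iterates are those of Lemma 4.3, and
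$$G(x^k)\gtrsim LA(t_k).\tag{4.21}$$

We use the profiles
$$b_T(t)=\max\big\{t^{-1/4},\min\{t/T,T/t\}^{1/4}\big\}\quad(T\ge1),\qquad b_\infty(t)=\big(1+\tfrac16\log t\big)^{-3/2}.$$
Both satisfy the conditions on $b$ in Definition 4.1.

**a, b.** For either profile let $A(t)=(b(t)^2/t)^\theta$. Then $-tA'/A\in[\theta/2,3\theta/2]\subset[0,3/4]$, so the pair is admissible. Since $\mu\le\mu^{2\theta}$, Proposition 4.1 gives
$$|p^j-p^k|\lesssim\mu A(r)\le\big(\mu^2b(r)^2/r\big)^\theta\lesssim B_{jk}^\theta,$$
and Lemma 2.1 provides $\Phi$.

For **a**, take $b=b_T$ with $T=t_N$. Then $A(t_k)\ge A(t_N)=t_N^{-\theta}$ for $k\le N$. For **b**, take $b=b_\infty$. In both cases (4.21) is the asserted bound.

**c.** Take $b=b_\infty$, $A\equiv1$ and $\Phi=\sup_k\ell_k$. The slopes $p^k$ are bounded by an absolute constant and $\ell_k(\xi^0)\le\Phi_0$. So $\Phi$ is finite and convex, with an absolute Lipschitz constant.

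For fixed $j$, Proposition 4.1b gives $\inf_{k\ne j}B_{jk}>0$. Indeed, there are finitely many $k<j$, while for $k>j$ we have $r=t_j$ and $\mu\ge\gamma_{j+1}/t_j$. Hence $\Phi=\ell_j$ near $\xi^j$, and (4.21) applies.

**d.** Take $A=b=b_\infty$, which is an admissible pair. Proposition 4.1 gives
$$|p^j-p^k|\lesssim|\xi^j-\xi^k|,\qquad0\le B_{jk}\lesssim|\xi^j-\xi^k|^2.$$
Lemma 2.2 provides $\Phi$, and (4.21) completes the proof. ∎

**Corollary 4.1** *Under Assumption C, if $\nu\in(0,1]$ and $\tau_N\ge1$, then*
$$\frac c2\,L\tau_N^{-\theta}\le\sup\ \min_{1\le k\le N}G(x^k)\le\frac5{c_\nu}\,L\tau_N^{-\theta},$$
*where the supremum is over all $f\in\mathcal Q_\nu(L)$ and all sequences satisfying (1.2). In particular, (1.4) holds. For a constant parameter $\lambda\ge L$ and $0<\varepsilon\le cL/2$, the worst-case number of iterations needed to reach $G(x^k)\le\varepsilon$ on $\Delta_n$ is*
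$$\Theta\Big(\frac\lambda L\Big(\frac L\varepsilon\Big)^{1+1/\nu}\log n\Big),$$
*with constants depending only on $\nu$.*

**Proof.** Use Theorem 4.2a for the lower bounds and Theorem 4.1, with $R_N\le5m$, for the upper bounds. ∎

**Remark 4.2** *Take a constant parameter in Theorem 4.2c. The iterates converge to a minimizer $\bar x$, in agreement with Theorem 4.3 of Papa Quiroz et al. (2015). Yet every cluster point $\bar g$ of $\{g^k\}$ satisfies $\max_w\langle\bar g,\bar x-w\rangle\ge cL$. So the subgradient that certifies stationarity in that theorem cannot, in general, be a limit of the subgradients that the method computes. One has to average them, as Tseng and Bertsekas (1993) do with the primal sequence of the exponential multiplier method.*

## 5 Conclusion and Future Works

- For quasiconvex functions with Hölder gradient on a compact convex set, the interior proximal method reduces the gap at the rate known for convex functions. For the entropy this rate is optimal, including its dependence on the dimension. In the locally Lipschitz class the gap need not tend to zero along any subsequence.

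- The lower bounds concern the entropic distances, with parameters $\lambda_k\ge L$ fixed in advance. They are not oracle lower bounds, and they do not cover adaptive parameters or averaged outputs. It remains to determine which other proximal distances attain the bound of Theorem 4.1.

- The examples need three dimensions, one for the clock and two for the alternating slopes. We do not know the exact order in the plane when $\nu<1$, nor the best constant in (1.5).

## References

Aguirre JM, Ostrovskii DM (2026) Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.

Arrow KJ, Enthoven AC (1961) Quasi-concave programming. Econometrica 29: 779-800.

Auslender A, Teboulle M (2006) Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. 16: 697-725.

Azagra D, Le Gruyer E, Mudarra C (2018) Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. 274: 3003-3032.

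Bolte J, Pauwels E (2022) Curiosities and counterexamples in smooth convex optimization. Math. Program. 195: 553-603.

Bolte J, Sabach S, Teboulle M, Vaisbourd Y (2018) First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. SIAM J. Optim. 28: 2131-2151.

Chen G, Teboulle M (1993) Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. 3: 538-543.

Chen H, Fan J, So AMC (2026) A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536.

Chen H, Li J, So AMC (2024) Spurious stationarity and hardness results for mirror descent. arXiv:2404.08073.

Chen H, So AMC (2026) On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035.

Ding K, Toh KC (2026) Non-KKT accumulation in entropic mirror descent. Preprint.

Dragomir RA, Taylor AB, d'Aspremont A, Bolte J (2022) Optimal complexity and certification of Bregman first-order methods. Math. Program. 194: 41-83.

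Glaeser G (1958) Étude de quelques algèbres tayloriennes. J. Analyse Math. 6: 1-124.

Güler O (1991) On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. 29: 403-419.

Hearn DW (1982) The gap function of a convex program. Oper. Res. Lett. 1: 67-71.

Kiwiel KC (2001) Convergence and efficiency of subgradient methods for quasiconvex minimization. Math. Program. 90: 1-25.

Langenberg N, Tichatschke R (2012) Interior proximal methods for quasiconvex optimization. J. Glob. Optim. 52: 641-661.

Papa Quiroz EA, Mallma Ramirez L, Oliveira PR (2015) An inexact proximal method for quasiconvex minimization. European J. Oper. Res. 246: 721-729.

Tseng P, Bertsekas DP (1993) On the convergence of the exponential multiplier method for convex programming. Math. Program. 60: 1-19.

Whitney H (1934) Analytic extensions of differentiable functions defined in closed sets. Trans. Amer. Math. Soc. 36: 63-89.
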